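# A Second-Moment Convergence Proof for Asynchronous Gossip Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the two convergence theorems of Ram, Nedić and Veeravalli for asynchronous gossip optimization. The network is connected, the (sub)gradients are bounded, and the errors have zero conditional mean and bounded conditional second moments. Using only second-moment estimates, we show that the algorithm, observed at the times $n^4$, is an ordinary (sub)gradient method with summable errors on almost every sample path. If the component functions are convex and their sum has a minimizer, all agents converge almost surely to a common minimizer. If each component has a Lipschitz gradient and the sum is bounded below, then almost surely the objective values converge and the gradients tend to zero. An example shows that a Lipschitz gradient of the sum alone is not enough.**

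## I. Introduction

Minimizing a sum of functions over a network is harder to analyze when the agents share no clock. In the gossip algorithm of Ram, Nedić and Veeravalli [10], two random neighbors average their iterates. Each then takes a noisy gradient step, with stepsize equal to the reciprocal of its own number of updates. The stepsizes are thus random, unequal, and correlated with the iterates. Almost sure convergence is established in [10] for smooth nonconvex functions (Theorem 1) and for nonsmooth convex functions (Theorem 2).

In this paper, we derive both theorems from one observation. Over the block of ticks $n^4<k\le (n+1)^4$, every agent spends the same total stepsize $4/n$ up to a summable error, however often it is activated. Over the same block the iterates barely move and the noise nearly cancels. A block therefore acts as one centralized gradient step, and the rest of the proof is deterministic.

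The analysis in [10] proceeds one tick at a time. It uses the law of the iterated logarithm for the stepsizes, an eigenvector decomposition for the averaging, the Robbins–Siegmund theorem [11] for consensus and again for the convex case, and stochastic approximation theory [1] for the nonconvex case. The analyses of the broadcast and random projection variants [7], [6] also rest on [11], as does that of a recent primal-dual gossip method [13].

Several of our ideas have precedents. The mean-square contraction of gossip is from [4], and a disagreement recursion like ours appears in [2]. That local clocks equalize accumulated stepsizes is the principle behind asynchronous stochastic approximation [3]; a quantitative treatment of harmonic stepsizes is in [14]. Stochastic gradient steps are grouped into windows in [1], [9], [12], where martingale inequalities control the noise. Passing to a polynomial subsequence so that second moments suffice is Rajchman's device for the strong law of large numbers [5, Section 5.1]. Our deterministic arguments are the standard ones for gradient methods with errors [1] and incremental subgradient methods [8].

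What is new, to our knowledge, is the reduction of the gossip algorithm to a deterministic method by blocks of shrinking total stepsize. It simplifies the analysis in three ways. First, *it needs no martingale convergence theorem, maximal inequality, law of the iterated logarithm or spectral theory*, and no result of the cited papers is invoked. Second, *one lemma serves both theorems*, and the objective functions enter that lemma only through the bound on their gradients. Third, *no expectation of an objective value or of a distance to a minimizer is taken*, so the correlation between stepsizes and gradients never has to be estimated. The proof works in every finite dimension and does not assume bounded iterates. It also replaces the lower limit in Theorem 1 of [10] by a limit.

One hypothesis needs a comment. Theorem 1 of [10] states the Lipschitz condition for the gradient of the sum, while its proof applies the condition to each component (see Eq. (12) there). We assume it for each component, and we show that the theorem is false under the other reading.

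Section II states the model. Section III contains all of the probabilistic work, and Section IV proves the two theorems. Section V gives the counterexample.

## II. Problem, algorithm and assumptions

The agents $V=\{1,\dots,m\}$, $m\ge2$, are the nodes of a connected undirected graph. Agent $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and the problem is

$$\text{minimize}\quad f(x):=\sum_{i=1}^m f_i(x)\quad\text{over } x\in\mathbb R^d. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm. The symbol $\nabla f_i(x)$ denotes the gradient or, for convex $f_i$, any measurably chosen subgradient.

### A. The Algorithm

The agents have independent Poisson clocks of rate 1. We number all their ticks $k=1,2,\dots$ in order of occurrence, and let $F_k$ be the $\sigma$-algebra of the history through tick $k$. At tick $k$, a uniformly distributed agent $I_k$ contacts a uniformly chosen neighbor $J_k$, independently of $F_{k-1}$. We call these two agents *active*. Each edge is selected with probability at least $1/m^2$. The number $\Gamma_i(k)$ of ticks up to $k$ at which agent $i$ is active is binomial with parameters $k$ and some $\gamma_i>0$.

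Starting from fixed points $x_{i,0}$, the iterates are

$$x_{i,k}=\begin{cases} z_k+p_{i,k} & \text{if } i \text{ is active at tick } k,\\ x_{i,k-1} & \text{otherwise,}\end{cases} \tag{2}$$

where

$$z_k=\tfrac12\left(x_{I_k,k-1}+x_{J_k,k-1}\right),\qquad p_{i,k}=-\alpha_{i,k}\left(\nabla f_i(z_k)+\epsilon_{i,k}\right).$$

For an active agent, $\alpha_{i,k}=1/\Gamma_i(k)$ and $\epsilon_{i,k}$ is the stochastic error. For the others we set $\alpha_{i,k}=0$ and $\epsilon_{i,k}=0$. Random initial points are covered by conditioning on the events $\{\max_i|x_{i,0}|\le M\}\in F_0$, $M=1,2,\dots$.

Averaging preserves the sum of the iterates, so their mean $y_k=\frac1m\sum_i x_{i,k}$ satisfies

$$y_k=y_{k-1}+\frac1m\sum_{i=1}^m p_{i,k}. \tag{3}$$

### B. Assumptions

The following assumptions are those of [10], and they are in force throughout.

*Assumption 1:* There is a constant $C$ such that $|\nabla f_i(x)|\le C$ for all $i$ and $x$.

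*Assumption 2:* There is a constant $\nu$ such that, almost surely, for all $i$ and $k$,

(a) $\mathsf E\left[|\epsilon_{i,k}|^2\mid F_{k-1}\right]\le\nu^2$;

(b) $\mathsf E\left[\epsilon_{i,k}\mid F_{k-1},I_k,J_k\right]=0$.

## III. Preliminaries

For a random vector $X$, let $\|X\|=(\mathsf E|X|^2)^{1/2}$. In bounds on $\|\cdot\|$, the constants implied by $O(\cdot)$ are deterministic. In almost sure bounds they may depend on the sample path, and we never take the expectation of such a bound.

We pass from the first kind of bound to the second by the rule

$$\|X_n\|=O(n^{-a})\quad\Longrightarrow\quad X_n=O(n^{2/3-a})\ \text{ almost surely}. \tag{4}$$

This holds because $\sum_n n^{2a-4/3}|X_n|^2$ has finite expectation, so its terms are almost surely bounded. We also need a familiar fact about real sequences.

*Lemma 1:* Suppose that $v_{n+1}\le v_n-b_n/n+w_n$, where $\{v_n\}$ is bounded below, $b_n\ge0$ and $\sum_n|w_n|<\infty$. Then $\{v_n\}$ converges and $\sum_n b_n/n<\infty$. In particular, $\liminf_n b_n=0$.

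*Proof:* The sequence $v_n+\sum_{\ell<n}(b_\ell/\ell-w_\ell)$ is nonincreasing and bounded below, so it converges. Since $v_n$ is bounded below, $\sum_\ell b_\ell/\ell$ is finite, and hence $v_n$ converges. ■

### A. Size of the Steps

*Lemma 2:* Both $\|\alpha_{i,k}\epsilon_{i,k}\|$ and $\|p_{i,k}\|$ are $O(1/k)$.

*Proof:* We have $\alpha_{i,k}\le 1/(N+1)$, where $N=\Gamma_i(k-1)$ is binomial and $F_{k-1}$-measurable. Moreover,

$$\mathsf E\frac1{(N+1)^2}\le \mathsf E\frac2{(N+1)(N+2)}=\frac{2}{\gamma_i^2k(k+1)}\sum_{j=0}^{k-1}\binom{k+1}{j+2}\gamma_i^{j+2}(1-\gamma_i)^{k-1-j}\le\frac2{\gamma_i^2k^2}.$$

Thus $\|\alpha_{i,k}\|\le\sqrt2/(\gamma_ik)$ and, by Assumption 2(a), $\|\alpha_{i,k}\epsilon_{i,k}\|\le\sqrt2\,\nu/(\gamma_ik)$. Assumption 1 then gives the bound on $p_{i,k}$. ■

### B. Disagreement Among the Agents

For $x=(x_1,\dots,x_m)$ with mean $\bar x$, let $D(x)=\left(\sum_i|x_i-\bar x|^2\right)^{1/2}$. This is a seminorm, and $D(x)\le\sum_i|x_i|$. Write $D_k=D(x_{1,k},\dots,x_{m,k})$.

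*Lemma 3:* $\|D_k\|=O(1/k)$.

*Proof:* Fix $x$ and let $\Delta=\max_{i,j}|x_i-x_j|$, so that $D(x)^2\le m\Delta^2$. A farthest pair of agents is joined by a path with fewer than $m$ edges. Hence some edge $\{i,j\}$ has $|x_i-x_j|^2\ge\Delta^2/m^2\ge D(x)^2/m^3$.

Averaging across any edge $\{i,j\}$ lowers $D(x)^2$ by exactly $\frac12|x_i-x_j|^2$. Averaging across the random edge therefore leaves an expected value of at most $\rho^2D(x)^2$, where $\rho=(1-1/(2m^5))^{1/2}<1$. By the triangle inequality and Lemma 2, there is a constant $K$ with

$$\|D_k\|\le\rho\|D_{k-1}\|+K/k.$$

Iterating, and using $1/\ell\le(k-\ell+1)/k$ for $1\le\ell\le k$, we obtain

$$\|D_k\|\le\rho^kD_0+K\sum_{\ell=1}^k\frac{\rho^{k-\ell}}{\ell}\le\rho^kD_0+\frac Kk\sum_{j\ge0}(j+1)\rho^j=O(1/k).\qquad■$$

### C. The Algorithm over a Block

For $n\ge1$, define

$$B_n=\{k: n^4<k\le(n+1)^4\},\qquad u_n=y_{n^4},\qquad r_n=D_{n^4}+\sum_{k\in B_n}\sum_{i=1}^m|p_{i,k}|.$$

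At time $n^4$, all iterates lie in the ball with center $u_n$ and radius $D_{n^4}$. Averaging does not leave a ball, and the steps at tick $k$ enlarge the radius by at most $\sum_i|p_{i,k}|$. Therefore

$$x_{i,k},\ y_k \text{ and } z_k \text{ lie within distance } r_n \text{ of } u_n\quad\text{for all } k\in B_n,\ i\in V. \tag{5}$$

*Lemma 4:* Almost surely, for every $i\in V$,

$$r_n=O(n^{-1/3}), \tag{6}$$

$$\sum_{k\in B_n}\alpha_{i,k}=\frac4n+O(n^{-4/3}), \tag{7}$$

$$u_{n+1}-u_n=-\frac1m\sum_{j=1}^m\sum_{k\in B_n}\alpha_{j,k}\nabla f_j(z_k)+O(n^{-4/3}). \tag{8}$$

*Proof:* The block $B_n$ has $O(n^3)$ ticks. At each of them, $\|p_{i,k}\|=O(n^{-4})$ by Lemma 2. Together with Lemma 3 this gives $\|r_n\|=O(1/n)$, and (6) follows from (4).

The count $\Gamma_i(n^4)$ has mean $\gamma_in^4$ and variance at most $n^4$, so $\|n^{-4}\Gamma_i(n^4)-\gamma_i\|\le n^{-2}$. By (4), almost surely $\Gamma_i(n^4)=\gamma_in^4(1+O(n^{-4/3}))$. The nonzero stepsizes of agent $i$ in $B_n$ are exactly the reciprocals of the integers from $\Gamma_i(n^4)+1$ to $\Gamma_i((n+1)^4)$. For large $n$, their sum is therefore

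$$\log\frac{\Gamma_i((n+1)^4)}{\Gamma_i(n^4)}+O(n^{-4})=4\log\frac{n+1}{n}+O(n^{-4/3}).$$

The frequency $\gamma_i$ has cancelled, and (7) follows.

Finally, $\alpha_{i,k}$ is determined by $F_{k-1}$, $I_k$ and $J_k$. Assumption 2(b) thus gives $\mathsf E[\alpha_{i,k}\epsilon_{i,k}\mid F_{k-1}]=0$, so the vectors $\alpha_{i,k}\epsilon_{i,k}$, $k\ge1$, are orthogonal in mean square. By Lemma 2,

$$\Big\|\sum_{k\in B_n}\alpha_{i,k}\epsilon_{i,k}\Big\|^2=O(n^3\cdot n^{-8})=O(n^{-4}).$$

By (4), the sum inside the norm is almost surely $O(n^{-4/3})$. Summing (3) over $B_n$ now gives (8). ■

## IV. Convergence Analysis

From here on we fix a sample path on which (6)–(8) hold, and no further probability is used. Relations (5) and (6) give $|x_{i,k}-y_k|\to0$ for every $i$. Relations (7) and (8), with Assumption 1, give

$$u_{n+1}-u_n=O(1/n). \tag{9}$$

*Theorem 1:* Let Assumptions 1 and 2 hold. Suppose that each $f_i$ is differentiable with a Lipschitz gradient, and that $f$ is bounded below. Then, almost surely, for every $i\in V$, we have $|x_{i,k}-y_k|\to0$, the sequence $\{f(x_{i,k})\}$ converges, and $\nabla f(x_{i,k})\to0$.

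*Proof:* By (5) and (6), $\nabla f_i(z_k)=\nabla f_i(u_n)+O(n^{-1/3})$ uniformly over $k\in B_n$. Substituting this and (7) in (8), we obtain

$$u_{n+1}=u_n-\frac4{mn}\nabla f(u_n)+O(n^{-4/3}). \tag{10}$$

Let $b_n=|\nabla f(u_n)|^2$. Since $\nabla f$ is bounded and Lipschitz, (9) and (10) give

$$f(u_{n+1})=f(u_n)+\nabla f(u_n)^\top(u_{n+1}-u_n)+O(n^{-2})=f(u_n)-\frac{4b_n}{mn}+O(n^{-4/3}).$$

By Lemma 1, $\{f(u_n)\}$ converges, $\sum_nb_n/n<\infty$, and $\liminf_n b_n=0$.

Relation (10) also gives $|\nabla f(u_{n+1})-\nabla f(u_n)|=O(\sqrt{b_n}/n+n^{-4/3})$. As $b_n$ is bounded, it follows that $|b_{n+1}-b_n|=O(b_n/n+n^{-4/3})$, which is summable. Hence $b_n$ converges, and its limit is 0.

Both $f$ and $\nabla f$ are Lipschitz, so (5) and (6) carry these conclusions from $u_n$ to $x_{i,k}$. ■

We now turn to convex functions, which need not be differentiable.

*Theorem 2:* Let Assumptions 1 and 2 hold. Suppose that each $f_i$ is convex, and that the set $X^*$ of minimizers of $f$ is nonempty. Then, almost surely, the sequences $\{x_{i,k}\}$, $i\in V$, converge to one and the same point of $X^*$.

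*Proof:* Let $x^*\in X^*$ be arbitrary. By the subgradient inequality and Assumption 1, each $f_i$ is Lipschitz with constant $C$. For $k\in B_n$, the subgradient inequality at $z_k$ and (5) give

$$\nabla f_i(z_k)^\top(u_n-x^*)\ge f_i(z_k)-f_i(x^*)-Cr_n\ge f_i(u_n)-f_i(x^*)-2Cr_n. \tag{11}$$

By (9), both $|u_n-x^*|$ and $|f_i(u_n)-f_i(x^*)|$ are $O(\log n)$. Take the inner product of (8) with $u_n-x^*$, and apply (11), then (6) and (7). This yields

$$(u_{n+1}-u_n)^\top(u_n-x^*)\le-\frac4{mn}\big(f(u_n)-f(x^*)\big)+O(n^{-4/3}\log n).$$

Expanding the square and using (9), we obtain

$$|u_{n+1}-x^*|^2\le|u_n-x^*|^2-\frac8{mn}\big(f(u_n)-f(x^*)\big)+O(n^{-4/3}\log n).$$

By Lemma 1, $\{|u_n-x^*|\}$ converges and $\liminf_nf(u_n)=\min f$. Thus $\{u_n\}$ is bounded and has a limit point $\bar u\in X^*$. The sample path was fixed before $x^*$ was chosen, so we may take $x^*=\bar u$. Then $\{|u_n-\bar u|\}$ converges and has a subsequence tending to 0, so $u_n\to\bar u$. By (5) and (6), $x_{i,k}\to\bar u$ for every $i$. ■

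## V. Discussion

The proof of Theorem 1, like the one in [10], uses a Lipschitz gradient for each component. The following example shows that a Lipschitz gradient of the sum alone would not do. It plays no part in the proofs above.

*Proposition 1:* Consider the path graph $1-2-3$, with $d=1$ and no errors. There are initial points and smooth functions $f_1,f_2,f_3$ with bounded derivatives such that $f(x)=\sqrt{1+x^2}$, yet $x_{2,k}\to\infty$ on every sample path. In particular, $f(x_{2,k})\to\infty$ and $f'(x_{2,k})\to1$.

*Proof:* Fix an irrational $\theta\in(0,1)$ and start from $(2\theta,\theta,0)$. Consider first the auxiliary recursion obtained from (2) by replacing every derivative with $-1$. For $j=1,3$, let $S_j$ be the set of all midpoints that it forms on the edge $\{j,2\}$, over all ticks and all sequences of edges.

These two sets are disjoint. Each iterate has the form $x_i=q_i+a_i\theta$ with $q_i,a_i$ rational. The vector $(a_1,a_2,a_3)$ starts at $(2,1,0)$ and changes only by averaging. It therefore keeps sum 3 and satisfies $a_1\ge a_2\ge a_3$ and $a_1>a_3$, whence $a_1>1>a_3$. The coefficient of $\theta$ is $(3-a_3)/2>1$ for a point of $S_1$, and $(3-a_1)/2<1$ for a point of $S_3$.

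The two sets are also closed. The iterates are nonnegative and always satisfy

$$x_1\le x_2+x_3+1,\qquad x_3\le x_1+x_2+1.$$

Indeed, this holds initially. An update on $\{1,2\}$ leaves $|x_1-x_2|\le1$, increases $x_1+x_2$ and does not change $x_3$; the other edge is symmetric. Hence the midpoint of either edge is at least $(x_1+x_2+x_3-1)/4$. Agent 2 is active at every tick, so after tick $k$ the sum of the iterates is at least $H_k=\sum_{\ell\le k}1/\ell$. Thus $z_{k+1}\ge(H_k-1)/4$ for every sequence of edges. There are finitely many sequences of each length, so $S_1\cup S_3$ meets each bounded interval in a finite set.

We may therefore choose a smooth $\phi:\mathbb R\to[0,1]$ with $\phi=0$ on $S_1$ and $\phi=1$ on $S_3$. With $f(x)=\sqrt{1+x^2}$, define

$$f_1'=-1+\phi\cdot(3+f'),\qquad f_2'=-1,\qquad f_3'=-1+(1-\phi)(3+f').$$

These derivatives are bounded and sum to $f'$, and we choose the constants of integration so that $f_1+f_2+f_3=f$. Since $f_j'=-1$ on $S_j$ for $j=1,3$, induction shows that algorithm (2) coincides with the auxiliary recursion. Hence $x_{2,k}\ge z_k\to\infty$. ■
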